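# Symmetry Forces a Benign Landscape: A Dimension-Free Strict Saddle Theorem for Quadratic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that one symmetry condition controls the global landscape of a large class of nonconvex least squares problems. Call a system of quadratic measurements *symmetric* if the commutators of its measurement matrices generate rotations that preserve distances between measurement vectors. Examples include matrix factorization, population phase retrieval, frame design, and fitting the Gram matrices of a tensor. For every symmetric model and arbitrary data, all second-order stationary points are global minima, also under compatible quadratic constraints. Our main theorem makes the unconstrained statement quantitative. After normalization, each point of the unit ball has curvature at most $-10^{-2}\varepsilon^3$ in some direction, or is within $3\varepsilon$ of the best value in the ball, or has gradient norm at least $10^{-7}\varepsilon^7$. The constants do not depend on the model, the dimension, the data, or any spectral gap. For recovery from compressed measurements, the landscape remains benign when the restricted isometry constant is below $1/3$. This threshold is sharp for the class, and a number of random measurements proportional to the number of unknowns suffices.

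## 1 Introduction

Given real symmetric $n\times n$ matrices $A_1,\dots,A_m$ and data $b\in\mathbb R^m$, we study

$$\min_{x\in\mathbb R^n} f(x)=\frac14\|Q(x)-b\|_2^2+\frac\gamma2\|x\|_2^2,\qquad Q(x)=(x^\top A_1x,\dots,x^\top A_mx), \tag{1}$$

where $\gamma$ is an optional weight decay parameter. The problem is NP-hard in general. Yet local search solves several important instances, among them matrix factorization, matrix sensing and phase retrieval (Bhojanapalli et al., 2016; Ge et al., 2017; Sun et al., 2018).

Li et al. (2016) proposed symmetry as the explanation. Their generic theory uses an invariant group to produce stationary points and null vectors of the Hessian. They also covered the domain of matrix factorization by three regions, with negative curvature, near-optimality and large gradient respectively. That step, however, relies on calculations specific to matrices. So do later extensions and sharp results (Zhu et al., 2017; Zhang, 2021; McRae and Zhang, 2026). The survey of Zhang, Qu and Wright (2020) stresses that the passage from symmetry to geometry has been established one problem at a time, and asks for a unified analysis.

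A second line of work starts from the Morse theory of moment maps (Kirwan, 1984; Ness, 1984; Heinzner et al., 2008). It has been used to exclude spurious local minima of particular frame energies (Mixon et al., 2021; Needham and Shonkwiler, 2022; Caine et al., 2025). These results concern exact stationary points and limits of gradient flows. They do not control nearly stationary points, which is what a convergence rate requires. Related feasibility and optimization problems can be solved by specially designed scaling algorithms (Bürgisser et al., 2018; Doğan et al., 2026), whose analyses do not describe the landscape of (1).

Two questions therefore remain. (I) Which symmetry of $Q$ is enough to rule out spurious local minima for all data? (II) Does that symmetry alone give a three-region landscape with polynomial constants?

For (I), we show that it suffices for the invariant group to contain the rotations $\exp(t[A_i,A_j])$ (Theorem 1). Our main result (Theorem 2) answers (II) with absolute constants. For every normalized model of this kind and every $\varepsilon\in(0,1]$, the unit ball is covered by:

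- ($\mathcal R_1$) points where the Hessian has an eigenvalue at most $-10^{-2}\varepsilon^3$;
- ($\mathcal R_2$) points whose objective value is within $3\varepsilon$ of the minimum over the ball;
- ($\mathcal R_3$) points where the gradient has norm at least $10^{-7}\varepsilon^7$.

To our knowledge, no polynomial bound was previously known for this class. We then extend the analysis to compressed and noisy measurements, and find the exact restricted isometry threshold for the class (Theorem 3).

Several ideas come from earlier work. The exact statement, Theorem 1, belongs to Kirwan's circle of ideas, and in the compact complex setting it can be deduced from her stratification and the shifting trick. Lemma 3 adapts a dominance argument used to derive inequalities for moment cones (Ressayre, 2010; Vergne and Walter, 2017). The passage to sensing follows Ha et al. (2018), who treated exact stationary points of matrix problems. The new ingredients are a dimension-free rounding of almost commuting elements of a Lie algebra (Lemma 4) and a direction of negative curvature that survives this rounding (Appendix B.2).

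Section 2 introduces symmetric models and treats exact stationary points. Section 3 describes the entire landscape, and Section 4 treats sensing. Section 5 discusses algorithms and limitations. The proofs are in the appendices.

**Notation.** We write $[E,F]=EF-FE$, $\operatorname{ad}E=[E,\cdot\,]$ and $A(a)=\sum_i a_iA_i$, so that $a^\top Q(x)=x^\top A(a)x$. The differential of $Q$ at $x$ is $\mathrm dQ_x$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal group is $\mathcal O_n$, and $\mathcal B_R=\{x:\|x\|_2\le R\}$. Complex variables are treated as pairs of real variables.

## 2 A Generic Theory for Symmetric Models

### 2.1 Definition and Examples

Invariance of $f$ is too weak to exclude spurious minima, since every instance of (1) is invariant under $x\mapsto-x$. We use instead the group that acts on the unknown and the ground truth together.

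**Definition 1.** The ***invariant group*** of $Q$ is

$$\mathcal G=\{g\in\mathcal O_n:\ \|Q(gx)-Q(gy)\|_2=\|Q(x)-Q(y)\|_2\ \text{ for all }x,y\}.$$

The model $Q$ is ***symmetric*** if $\exp(t[A_i,A_j])\in\mathcal G$ for all $i,j$ and all $t\in\mathbb R$.

The condition does not involve $b$. In Examples 1–4, the rotations $\exp(t[A_i,A_j])$ are orthogonal or unitary changes of basis, and each block of $Q$ transforms isometrically under them.

**Example 1** (Matrix Factorization and Phase Retrieval). The models $Q(X)=XX^\top$ and $Q(X,Y)=XY^\top$ are symmetric for every number of columns. The rotations have the form $X\mapsto gX$ and $(X,Y)\mapsto(gX,hY)$. The model $Q(x)=(xx^*,\|x\|_2^2)$ on $\mathbb C^p$ is also symmetric. It gives the population loss of Gaussian phase retrieval.

**Example 2** (Frame Design). For a real or complex matrix $X$ with columns $x_1,\dots,x_r$ and any weights $w_i$, let

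$$Q(X)=(XX^*,\,w_1\|x_1\|_2^2,\dots,w_r\|x_r\|_2^2).$$

Then (1) fits a prescribed frame operator and prescribed lengths. Column scalings commute with each other and with left multiplications, so the rotations are again $X\mapsto gX$.

**Example 3** (Tensor Marginals). For a tensor $X$ with unfoldings $X_{(1)},\dots,X_{(k)}$, let $Q(X)=(X_{(j)}X_{(j)}^*)_{j\le k}$. The rotations change the basis in one mode. Over $\mathbb R$, problem (1) seeks a tensor with prescribed higher-order singular values and vectors. Over $\mathbb C$, it is the least squares form of the one-body quantum marginal problem.

**Example 4** (Layer Imbalances). For the weights of a linear network, $Q(X_1,\dots,X_k)=(X_lX_l^\top-X_{l+1}^\top X_{l+1})_{l<k}$ is symmetric. The rotations change the basis in one hidden layer.

**Example 5** (General Representations). Take any Lie algebra of real matrices that is closed under transposition. Let $A_1,\dots,A_m$ be a Frobenius-orthonormal basis of its symmetric elements. Conjugation by $\exp(t[A_i,A_j])$ is an isometry of their span, so $Q$ is symmetric. Any commuting family $A_1,\dots,A_m$ also gives a symmetric model.

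### 2.2 Second-Order Stationary Points

We allow constraints given by a second model $Q'$ with matrices $A'_l$:

$$\min_x\ \tfrac14\|Q(x)-b\|_2^2\quad\text{subject to}\quad Q'(x)=b'. \tag{2}$$

Taking $Q'=0$ and $b'=0$ gives the unconstrained problem.

**Definition 2.** A feasible point $x$ is ***second-order stationary*** if, for some multiplier $a$, the function $\frac14\|Q-b\|_2^2+\frac12a^\top Q'$ has zero gradient at $x$ and its Hessian at $x$ is positive semidefinite on $\ker \mathrm dQ'_x$.

The following theorem is proved in Appendix A.

**Theorem 1.** Let $Q$ and $Q'$ be symmetric, with $[A_i,A'_l]=0$ for all $i,l$. For all $b$ and $b'$, every second-order stationary point of (2) is a global minimum.

For Example 2, Caine et al. (2025) excluded spurious local minima when the target frame operator is the identity and the squared lengths are rational and attainable. Theorem 1 removes all three assumptions and shows that every nonoptimal stationary point has a direction of negative curvature. Constraints give the following further case.

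**Corollary 1.** Fix positive definite matrices $\Lambda_i\in\mathbb R^{r_i\times r_i}$ and a symmetric $M\in\mathbb R^{p\times p}$. Consider $\|\sum_iO_i\Lambda_iO_i^\top-M\|_F^2$ over matrices $O_i\in\mathbb R^{p\times r_i}$ with orthonormal columns. Every point with zero Riemannian gradient and positive semidefinite Riemannian Hessian is a global minimum.

With $r_i=1$, this covers the frame potential and the frame operator distance (Benedetto and Fickus, 2003; Massey et al., 2016). With scalar $\Lambda_i$, it covers fusion frames of arbitrary weights and dimensions. With $r_i=p$, it is the least squares form of Horn's problem on sums of matrices with prescribed spectra.

## 3 A Geometric Analysis of the Entire Landscape

Quantitative statements require a choice of scale.

**Definition 3.** The model $Q$ is ***normalized*** if $\|A(a)\|_F\le\|a\|_2$ for all $a$.

Any nonzero model is normalized by dividing it by the operator norm of $a\mapsto A(a)$. This norm is $\sqrt r$ for $XX^\top$ with $r$ columns, and at most $\sqrt{kn}$ for a $k$-way tensor with $n$ real coordinates. The dimension enters our bounds only through this rescaling.

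**Theorem 2.** Let $Q$ be symmetric and normalized. Fix any $b\in\mathbb R^m$, $\gamma\in\mathbb R$, $R>0$ and $\varepsilon\in(0,1]$. For $f$ in (1), define

$$
\begin{aligned}
\mathcal R_1&=\{x\in\mathcal B_R:\ \lambda_{\min}(\nabla^2f(x))\le-10^{-2}\varepsilon^3R^2\},\\
\mathcal R_2&=\{x\in\mathcal B_R:\ f(x)\le \textstyle\min_{\mathcal B_R}f+3\varepsilon R^4\},\\
\mathcal R_3&=\{x\in\mathcal B_R:\ \|\nabla f(x)\|_2\ge10^{-7}\varepsilon^7R^3\}.
\end{aligned}
$$

Then $\mathcal R_1\cup\mathcal R_2\cup\mathcal R_3=\mathcal B_R$.

The data need not be attainable, the minimizers need not form one orbit, and $f$ need not be coercive. For $XY^\top$, no balancing penalty or singular value gap is needed. The region $\mathcal R_2$ is defined by the objective value because no form of strong convexity holds throughout the class, which contains $f(x)=x^4/4$.

The theorem follows from an inequality that does not mention the data. For a symmetric matrix $S$ and a fixed point $x$, put

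$$H_S(w)=w^\top Sw+\tfrac12\|\mathrm dQ_x(w)\|_2^2. \tag{3}$$

For $S=A(Q(x)-b)+\gamma I$, direct expansion gives $\nabla f(x)=Sx$, $\,w^\top\nabla^2f(x)w=H_S(w)$, and

$$f(x)-f(y)=\tfrac12(x^\top Sx-y^\top Sy)-\tfrac14\|Q(x)-Q(y)\|_2^2. \tag{4}$$

**Proposition 1.** Let $Q$ be symmetric and normalized. Let $\theta,\eta\in(0,1]$, $x\in\mathcal B_1$ and $S\in\operatorname{span}\{A_1,\dots,A_m,I\}$. Suppose that

$$\|Sx\|_2<10^{-7}\theta^3\eta^4\qquad\text{and}\qquad \min_{\|w\|_2=1}H_S(w)>-10^{-2}\theta\eta^2. \tag{5}$$

Then every $y\in\mathcal B_1$ satisfies

$$x^\top Sx-y^\top Sy\le\frac{1+3\theta}{2}\|Q(x)-Q(y)\|_2^2+2\eta. \tag{6}$$

Both results are proved in Appendix B. The argument has three steps.

1. A small gradient makes $S$ almost commute with $A(Q(x))$. We round the pair to one that commutes exactly.
2. We ask whether certain infinitesimal group motions of $x$ reach all directions in which $S$ is substantially negative. If they miss a direction $v$, then $v$ plus a suitable infinitesimal rotation of $x$ has negative curvature.
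3. Otherwise, a certain polynomial map has dense image over $\mathbb C$. This turns the local information at $x$ into a lower bound at every $y$.

## 4 Sensing with a Symmetric Model

### 4.1 Restricted Isometry and Noise

Suppose that we observe $\Phi Q(u)+\xi$, where $\Phi\in\mathbb R^{d\times m}$ and $\xi$ is noise. We estimate $Q(u)$ by minimizing

$$F(x)=\tfrac14\|\Phi Q(x)-\Phi Q(u)-\xi\|_2^2.$$

Let $\mathcal D=\{Q(x)-Q(y):x,y\in\mathbb R^n\}$. We say that $\Phi$ has restricted isometry constant $\delta$ if

$$(1-\delta)\|e\|_2^2\le\|\Phi e\|_2^2\le(1+\delta)\|e\|_2^2\quad\text{for all }e\in\mathcal D. \tag{7}$$

The effective noise level is $\sigma=\sup\{\xi^\top\Phi e:e\in\mathcal D,\ \|e\|_2\le1\}$. The results of this section are proved in Appendix C.

**Theorem 3.** Let $Q$ be symmetric and normalized, let (7) hold with $\delta<1/3$, and put $\theta=(1-3\delta)/8$.

(p1) Let $x,u\in\mathcal B_R$ and $\varepsilon\in(0,1]$. If $\|\nabla F(x)\|_2<10^{-7}\theta^3\varepsilon^4R^3$ and $\lambda_{\min}(\nabla^2F(x))>-10^{-2}\theta\varepsilon^2R^2$, then

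$$\|Q(x)-Q(u)\|_2^2\le\frac{2\varepsilon R^4}{\theta}+\frac{\sigma^2}{2\theta^2}.$$

(p2) If $\xi=0$, every second-order stationary point of $F$ satisfies $Q(x)=Q(u)$.

(p3) The threshold is sharp. For each $\delta\in(1/3,1)$, there are a symmetric normalized model, a matrix $\Phi$ satisfying (7), and a vector $u$ such that $F$ has a spurious strict local minimum with $\xi=0$.

For $XX^\top$ alone the threshold is $1/2$ (Zhang, 2021). By (p3), that larger value uses more than symmetry.

### 4.2 Random Measurements

**Corollary 2.** Let $\sqrt d\,\Phi$ have i.i.d. sub-Gaussian entries with mean zero and variance one, and fix $\xi$. There is a constant $C$, depending only on the sub-Gaussian norm, with the following property. If $d\ge Cn$, then with probability at least $1-4e^{-n}$, (p1) and (p2) hold for all $u$, with $\delta=1/6$ and $\sigma\le C\|\xi\|_2\sqrt{n/d}$.

Thus the sample size is linear in the number of unknowns for every symmetric model, however large $m$ is. The probabilistic step is standard. See Zhang and Kileel (2023) for related bounds on polynomial images.

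## 5 Discussion

### 5.1 Consequences for Iterative Algorithms

Theorem 2 converts any method that finds approximate second-order stationary points in a bounded region into a method for global optimization. Weight decay provides boundedness. The following statement is proved in Appendix D.

**Corollary 3.** Let $Q$ be symmetric and normalized, $\|b\|_2\le1$, and $\gamma,\varepsilon\in(0,1]$. Starting from $0$, at most $C\varepsilon^{-14}$ gradient or negative curvature steps produce a point with $f(x)\le\min_{\mathbb R^n}f+3\varepsilon/\gamma^2$. The constant $C$ is absolute.

### 5.2 Limitations

We have not optimized the exponents, and analyses of individual matrix models give better ones. For the constrained problem (2), we prove only the exact statement. Matrix completion is not covered, since a sampling mask generally satisfies neither Definition 1 nor (7). Symmetry is sufficient for a benign landscape, but we do not claim that it is necessary.

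## A Proofs of Results in Section 2

### A.1 The Lie Algebra of a Symmetric Model

A *block system* consists of mutually commuting Lie algebras $\mathfrak g_1,\dots,\mathfrak g_q$ of real $n\times n$ matrices, each closed under transposition, together with weights $\omega_j>0$. Let $\mathfrak g$ be the space of tuples $E=(E_j)$, with blockwise bracket and transposition. A tuple acts on $\mathbb R^n$ as the matrix $\sum_jE_j$, and this action respects brackets and transposition. Let $\mathfrak p$ and $\mathfrak k$ be the symmetric and skew-symmetric tuples. Put

$$(E,F)=\sum_j\omega_j\operatorname{tr}(E_j^\top F_j),\qquad |E|^2=(E,E).$$

Transposition is an isometry, and the adjoint of $\operatorname{ad}E$ is $\operatorname{ad}E^\top$. In particular, $\operatorname{ad}S$ is self-adjoint for $S\in\mathfrak p$. If $[S,E]=sE$, then $[S,E^\top]=-sE^\top$, and $E$ maps the $c$-eigenspace of $S$ into its $(c+s)$-eigenspace.

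Define $P(v,x)\in\mathfrak g$ by

$$(P(v,x),E)=v^\top Ex\quad\text{for all }E\in\mathfrak g.$$

Let $\mu(x)=P(x,x)\in\mathfrak p$. Then $\mathrm d\mu_x(v)=P(v,x)+P(v,x)^\top$. For $S\in\mathfrak p$ and $E\in\mathfrak g$, we have

$$([S,\mu(x)],E)=(\mu(x),[S,E])=(Sx)^\top(E-E^\top)x. \tag{8}$$

**Lemma 1.** Every symmetric model has a block system in which a tuple is determined by the sum of its blocks and, under this identification:

(i) $\mathfrak p=\operatorname{span}\{A_i\}$, and $a\mapsto A(a)$ is an isometry from $W=\operatorname{span}Q(\mathbb R^n)$ onto $\mathfrak p$;

(ii) $\mu(x)=A(Q(x))$;

(iii) if $Q$ is normalized, then $\|E\|_F\le|E|$ for all $E\in\mathfrak g$.

*Proof.* Define $\mathfrak p=\operatorname{span}\{A_i\}$ and $\mathfrak k=\operatorname{span}\{[A_i,A_j]\}$. Since $W=(\ker A)^\perp$, the map $A:W\to\mathfrak p$ is bijective. Use it to transfer the Euclidean inner product to $\mathfrak p$.

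Let $g\in\mathcal G$. Since $Q(0)=0$, polarization gives $Q(gx)^\top Q(gy)=Q(x)^\top Q(y)$. Hence $Q(gx)=\rho Q(x)$ for an orthogonal map $\rho$ of $W$, and $g^\top A(a)g=A(\rho^\top a)$ for $a\in W$. Conjugation by $g$ is therefore an isometry of $\mathfrak p$. Differentiating along $\exp(t[A_i,A_j])$ and using linearity, we find that $\operatorname{ad}K$ is a skew-adjoint map of $\mathfrak p$ for every $K\in\mathfrak k$.

The map $\operatorname{ad}K$ is also skew-adjoint for the trace inner product. Write $(S,T)=\operatorname{tr}(S\,\Gamma(T))$ on $\mathfrak p$. The positive definite operator $\Gamma$ then commutes with every $\operatorname{ad}K$. Let $\mathfrak p_j$ be its eigenspaces and $\omega_j$ its eigenvalues. For $S\in\mathfrak p_i$ and $T\in\mathfrak p_j$ with $i\ne j$, the skew matrix $K=[S,T]$ satisfies

$$\operatorname{tr}(K^2)=\operatorname{tr}([K,S]T)=0,$$

so $K=0$. By the Jacobi identity, the spaces $\mathfrak g_j=\mathfrak p_j+[\mathfrak p_j,\mathfrak p_j]$ are mutually commuting Lie algebras. They are trace-orthogonal, because $\operatorname{tr}(K[T,T'])=\operatorname{tr}([K,T]T')=0$ for $K\in\mathfrak g_i$ and $T,T'\in\mathfrak p_j$. This gives the block system and (i).

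For (ii), note that $(A(Q(x)),A(a))=x^\top A(a)x$ for $a\in W$, and that $x^\top Kx=0$ for $K\in\mathfrak k$. Normalization gives $\omega_j\ge1$, which implies (iii). ∎

By Lemma 1, the form (3) equals $H_S(w)=w^\top Sw+\frac12|\mathrm d\mu_x(w)|^2$. We use this formula to define $H_S$ in any block system.

**Lemma 2.** Let $S\in\mathfrak p$, $K\in\mathfrak k$, $C=[S,K]$ and $w=v+Kx$. Then

$$\mathrm d\mu_x(w)=\mathrm d\mu_x(v)+[K,\mu(x)], \tag{9}$$

$$H_S(w)=v^\top Sv+\tfrac12(\mathrm d\mu_x(v),C)+\tfrac12\big(\mathrm d\mu_x(w),\,C+\mathrm d\mu_x(w)\big)+(v+w)^\top KSx. \tag{10}$$

*Proof.* For $T\in\mathfrak p$, we have $(\mathrm d\mu_x(Kx),T)=x^\top[T,K]x=([K,\mu(x)],T)$. This proves (9). Next, $w^\top Sw=v^\top Sv+(v+w)^\top SKx$. Substitute $SK=C+KS$ and use $(v+w)^\top Cx=\frac12(\mathrm d\mu_x(v)+\mathrm d\mu_x(w),C)$ to obtain (10). ∎

### A.2 From a Local Spanning Condition to a Global Bound

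**Lemma 3.** In any block system, let $S,N\in\mathfrak p$ commute, and let $\eta\ge0$. Let $V_+$ be the span of the eigenvectors of $S$ with eigenvalue at least $-\eta$. Let $\mathfrak n$ be the sum of the joint eigenspaces of $(\operatorname{ad}S,\operatorname{ad}N)$ whose eigenvalues $(s,\nu)$ satisfy $s<0$ and $\nu\le0$. Suppose that some $z\in V_+$ satisfies

$$V_++\mathfrak nz=\mathbb R^n. \tag{11}$$

Then for every $y\in\mathbb R^n$ there is $T\in\mathfrak p$ such that

$$y^\top Ty\ge-\eta\|y\|_2^2,\qquad (T,N)\le(S,N),\qquad \|T_j\|_F\le\|S_j\|_F\ \text{ for all }j. \tag{12}$$

*Proof.* **Part 1: a dense set of vectors.** Elements of the complexification $\mathfrak n^{\mathbb C}$ strictly lower the eigenvalues of $S$, so they act nilpotently. Thus $(E,u)\mapsto e^Eu$ is a polynomial map from $\mathfrak n^{\mathbb C}\times V_+^{\mathbb C}$ to $\mathbb C^n$. By (11), its differential at $(0,z)$ is surjective, so its image is Zariski dense. By Chevalley's theorem, the image contains a nonempty Zariski open set. It is therefore dense in the Euclidean topology. We first treat $y=e^Eu$.

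**Part 2: replacing $e^E$ by a unitary matrix.** An *upper subspace* of a Hermitian matrix is the span of its eigenvectors with eigenvalue at least some threshold. Fix $j$. For $F\in\mathfrak g_j^{\mathbb C}$, let $F_-$ be its component in the negative eigenspaces of $\operatorname{ad}S_j$, and put $\pi(F)=F_--F_-^*$. Then $\pi(F)$ is a skew-Hermitian element of $\mathfrak g_j^{\mathbb C}$, and $F-\pi(F)$ lies in the nonnegative eigenspaces. Since $\operatorname{ad}S=\operatorname{ad}S_j$ on this block, $F-\pi(F)$ preserves all upper subspaces of both $S_j$ and $S$.

Solve

$$\dot F=[F,\pi(F)],\quad F(0)=E_j,\qquad\qquad \dot k=k\,\pi(F),\quad k(0)=I.$$

The first equation preserves $\|F\|_F$, so the solutions exist for all times. The matrix $k$ is unitary, conjugation by $k$ preserves $\mathfrak g_j^{\mathbb C}$, and $kFk^{-1}=E_j$ throughout. Hence $p=k^{-1}e^{tE_j}$ solves $\dot p=(F-\pi(F))p$.

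At $t=1$ we obtain $e^{E_j}=k_jp_j$, where $p_j$ preserves the upper subspaces of $S_j$ and $S$. Both factors lie in the unital associative algebra generated by $\mathfrak g_j^{\mathbb C}$, so they commute with all other blocks and their factors. With $k=\prod_jk_j$, it follows that $y\in kV_+^{\mathbb C}$.

Put $\widetilde T_j=k_jS_jk_j^*\in\mathfrak g_j^{\mathbb C}$. Then $\sum_j\widetilde T_j=kSk^*$, and therefore

$$y^*\Big(\sum_j\widetilde T_j\Big)y\ge-\eta\|y\|_2^2,\qquad\|\widetilde T_j\|_F=\|S_j\|_F. \tag{13}$$

**Part 3: the trace inequality.** Let $U_c$ and $U'_{c'}$ be the upper subspaces of $S_j$ and $-N_j$ with thresholds $c$ and $c'$. The upper subspaces of $\widetilde T_j$ are $k_jU_c=e^{E_j}U_c$. The matrix $E_j$ does not raise the eigenvalues of $N_j$, so $e^{E_j}U'_{c'}=U'_{c'}$. Writing $\Pi$ for orthogonal projectors, we get

$$\operatorname{tr}(\Pi_{k_jU_c}\Pi_{U'_{c'}})\ge\dim(k_jU_c\cap U'_{c'})=\dim(U_c\cap U'_{c'})=\operatorname{tr}(\Pi_{U_c}\Pi_{U'_{c'}}).$$

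The last equality holds because $S_j$ and $N_j$ commute. Integrating over $c,c'\ge-c_0$ for a large $c_0$ gives

$$\operatorname{tr}\big((\widetilde T_j+c_0I)(c_0I-N_j)\big)\ge\operatorname{tr}\big((S_j+c_0I)(c_0I-N_j)\big).$$

Since $\operatorname{tr}\widetilde T_j=\operatorname{tr}S_j$, we conclude that

$$\operatorname{tr}(\widetilde T_jN_j)\le\operatorname{tr}(S_jN_j). \tag{14}$$

By density and compactness, Hermitian matrices $\widetilde T_j\in\mathfrak g_j^{\mathbb C}$ satisfying (13) and (14) exist for every $y\in\mathbb C^n$. For real $y$, their entrywise real parts satisfy (12). ∎

### A.3 Proof of Theorem 1

Concatenate the block systems of $Q$ and $Q'$. This is a block system because $[A_i,A'_l]=0$. Superscripts $o$ and $c$ denote the objective part and the constraint part of a tuple. Let $M$ be the objective tuple $A(b)$. Up to an additive constant, the objective is $\frac14|\mu^o-M|^2$.

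Let $x$ be second-order stationary with multiplier $a$. Define $S$ by $S^o=\mu^o(x)-M$ and $S^c=\sum_la_lA'_l$. Definition 2 says that $Sx=0$, and that $H_S(w)\ge0$ whenever $\mathrm d\mu^c_x(w)=0$. By (8), $S$ commutes with $\mu(x)$, and hence with

$$N=\mu(x)-S^o.$$

We claim that (11) holds with $\eta=0$ and $z=x$. Otherwise, take a unit vector $v\perp V_++\mathfrak nx$. Then $v^\top Sv<0$. Decompose $E=P(v,x)$ into joint eigenvectors $E_{s,\nu}$. The components with $s\ge0$ vanish, because those eigenspaces map $x$ into $V_+$. The components in $\mathfrak n$ vanish by the choice of $v$. Only components with $s<0<\nu$ remain. Put

$$F=\sum\nu^{-1}E_{s,\nu},\qquad K=F-F^\top,\qquad C=[S,K],\qquad w=v+Kx.$$

Then $[K,N]=-(E+E^\top)=-\mathrm d\mu_x(v)$. By (9), $\mathrm d\mu_x(w)=[K,S^o]=-C^o$. In particular, $\mathrm d\mu^c_x(w)=0$. The third term of (10) is $-\frac12(C^o,C^c)=0$, and the fourth term vanishes. Hence

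$$H_S(w)=v^\top Sv+\sum\frac s\nu|E_{s,\nu}|^2<0.$$

This contradiction proves the claim.

Now let $y$ be feasible, and take $T$ from Lemma 3. Since $\mu^c(y)=\mu^c(x)$, we have $\mu(y)-N=\mu^o(y)-M$. Using (12) and $(\mu(x),S)=x^\top Sx=0$, we obtain

$$|\mu^o(y)-M|\,|S^o|\ \ge\ (\mu(y)-N,T)\ \ge\ -(N,S)\ =\ |S^o|^2.$$

Thus $|\mu^o(y)-M|\ge|S^o|=|\mu^o(x)-M|$, and $x$ is a global minimum. ∎

### A.4 Proof of Corollary 1

Substitute $X_i=O_i\Lambda_i^{1/2}$. The problem becomes (2) with $Q=\sum_iX_iX_i^\top$, $Q'=(X_i^\top X_i)_i$ and $b'=(\Lambda_i)_i$. The matrices of $Q$ act by left multiplication and those of $Q'$ by right multiplication, so the two families commute. Both models are symmetric, as in Example 1.

Each $X_i$ has full column rank, so $\mathrm dQ'$ is onto the space of tuples of symmetric matrices. The Riemannian second-order conditions are therefore those of Definition 2, and Theorem 1 applies. ∎

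## B Proofs of Results in Section 3

Throughout this appendix, $Q$ is symmetric and normalized, and we use the block system of Lemma 1. Part (iii) of that lemma, identity (8), and a blockwise estimate give

$$|P(v,x)|\le\|v\|_2\|x\|_2,\qquad |[S,\mu(x)]|\le2\|Sx\|_2\|x\|_2,\qquad |[K,D]|\le2\|D\|_2|K|, \tag{15}$$

for $S,D\in\mathfrak p$ and $K\in\mathfrak k$.

### B.1 Rounding to a Commuting Pair

**Lemma 4.** Let $x\in\mathcal B_1$, $S\in\mathfrak p$ and $\beta>0$. There are commuting $S_0,B\in\mathfrak p$ such that, with $D=\mu(x)-B$,

$$\|D\|_2\le\beta,\qquad|D|^2\le\beta,\qquad|S-S_0|\le6\|Sx\|_2/\beta^2.$$

*Proof.* Put $\tau=\beta^2/3$. Let $\mathfrak e$ be the sum of the eigenspaces of $\operatorname{ad}\mu(x)$ with eigenvalues in $[-\tau,\tau]$. Let $\mathfrak l$ be the Lie algebra generated by $\mathfrak e$. Both spaces contain $\mu(x)$ and are closed under transposition.

Let $S_0$ be the orthogonal projection of $S$ onto $\mathfrak e$. It is symmetric, and (15) gives

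$$|S-S_0|\le|[\mu(x),S]|/\tau\le2\|Sx\|_2/\tau.$$

Let $D$ be the orthogonal projection of $\mu(x)$ onto $[\mathfrak l,\mathfrak l]$, and put $B=\mu(x)-D$. Both are symmetric and lie in $\mathfrak l$. For $E,F\in\mathfrak l$, we have $([E,B],F)=(B,[E^\top,F])=0$. Hence $B$ commutes with $\mathfrak l$. In particular, $[B,S_0]=0$, and $\operatorname{ad}D=\operatorname{ad}\mu(x)$ on $\mathfrak e$.

We claim that if $c>0$ is an eigenvalue of the matrix $D$, then $D$ has an eigenvalue in $[c-\tau,c)$. Suppose not. Elements of $\mathfrak e$ move eigenvalues of $D$ by at most $\tau$, so the upper subspace of $D$ with threshold $c$ is invariant under $\mathfrak e$, and hence under $\mathfrak l$. Since $D$ is a sum of commutators of elements of $\mathfrak l$, its trace on this subspace is zero. But $D$ is positive definite there, a contradiction. The same claim holds for $-D$.

Let $\rho=\|D\|_2$. Start from an eigenvalue of modulus $\rho$ and apply the claim repeatedly. This gives

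$$\frac{\rho^3}{3\tau}\le\sum_{i\ge0}\max(\rho-i\tau,0)^2\le\|D\|_F^2\le|D|^2=(\mu(x),D)=x^\top Dx\le\rho.$$

Therefore $\rho\le\sqrt{3\tau}=\beta$ and $|D|^2\le\beta$. ∎

### B.2 Proof of Proposition 1

It suffices to treat $S\in\mathfrak p$. Indeed, for $0<\kappa<1$, the model

$$x\mapsto\big(\sqrt{1-\kappa^2}\,Q(x),\ \kappa\|x\|_2^2/\sqrt n\big)$$

is symmetric and normalized, and its matrices span $\mathfrak p+\mathbb RI$. The strict inequalities (5) hold for this model when $\kappa$ is small, and its inequality (6) tends to the required one as $\kappa\to0$.

**Part 1: rounding.** Apply Lemma 4 with $\beta=\theta\eta/32$, and put $\zeta=10^{-3}\theta\eta^2$. By (5), $|S-S_0|\le6144\cdot10^{-7}\theta\eta^2$. Hence

$$\|S-S_0\|_2\le\zeta,\qquad\|S_0x\|_2\le\zeta.$$

Put $L=1+\theta$ and $N=LB-S_0$. Define $V_+$ and $\mathfrak n$ as in Lemma 3 for $S_0$, $N$ and $\eta$. Let $z$ be the projection of $x$ onto the upper subspace of $S_0$ with threshold $-\eta/2$. Then $z\in V_+$ and $\|x-z\|_2\le2\zeta/\eta$.

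**Part 2: the spanning condition.** Suppose that (11) fails, and take a unit vector $v\perp V_++\mathfrak nz$. Then $v^\top S_0v<-\eta$. Decompose $E=P(v,z)$ into joint eigenvectors $E_{s,\nu}$ of $(\operatorname{ad}S_0,\operatorname{ad}N)$. Eigenspaces with $s\ge-\eta/2$ map $z$ into $V_+$, and $E$ is orthogonal to $\mathfrak n$. So every nonzero component has $s<-\eta/2$ and $\nu>0$.

Since $B-S_0=(N-\theta S_0)/L$, the eigenvalue of $\operatorname{ad}(B-S_0)$ on such a component is

$$\Lambda_{s,\nu}=\frac{\nu+\theta|s|}{L}\ge\frac{\theta|s|}2.$$

This lower bound takes the place of a spectral gap. Define

$$F_{s,\nu}=\frac{E_{s,\nu}}{\Lambda_{s,\nu}},\qquad F=\sum F_{s,\nu},\qquad K=F-F^\top,\qquad C=[S_0,K],\qquad w=v+Kx.$$

Distinct eigenspaces are orthogonal, so $|K|^2=2\sum|F_{s,\nu}|^2$ and $|C|^2=2\sum s^2|F_{s,\nu}|^2$. Consequently,

$$|C|\ge\frac\eta2|K|,\qquad\frac12(E+E^\top,C)=\sum s\Lambda_{s,\nu}|F_{s,\nu}|^2\le-\frac\theta4|C|^2. \tag{16}$$

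Introduce the errors $Y=\mathrm d\mu_x(v)-(E+E^\top)$ and $Z=[K,D]$. By (15) and (16),

$$|Y|\le2\|x-z\|_2\le\frac{4\zeta}\eta,\qquad|Z|\le2\beta|K|\le\frac\theta8|C|.$$

We have $\mu(x)=(B-S_0)+S_0+D$ and $[K,B-S_0]=-(E+E^\top)$. So (9) gives $\mathrm d\mu_x(w)=Y+Z-C$. Substituting in (10), we obtain

$$H_{S_0}(w)=v^\top S_0v+\tfrac12(E+E^\top,C)-\tfrac12(C,Z)+\tfrac12|Y+Z|^2+(v+w)^\top KS_0x.$$

The third and fourth terms together are at most

$$\tfrac12|C||Z|+|Z|^2+|Y|^2\le\frac\theta8|C|^2+\frac\eta2.$$

Since $\|w\|_2\le1+|K|$, the last term is at most $\zeta(1+|K|)^2$, and so is $|H_S(w)-H_{S_0}(w)|$. With (16), it follows that

$$H_S(w)\le-\frac\eta2-\frac{\theta\eta^2}{32}|K|^2+2\zeta(1+|K|)^2\le\Big(-\frac1{64}+\frac2{1000}\Big)\theta\eta^2(1+|K|)^2.$$

Thus $w\ne0$ and $H_S(w)<-10^{-2}\theta\eta^2\|w\|_2^2$. This contradicts (5), so (11) holds.

**Part 3: the global bound.** For $y\in\mathcal B_1$, take $T$ from Lemma 3. Then

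$$|L\mu(y)-N|^2\ge2(L\mu(y)-N,T)-|T|^2\ge-2L\eta-2(N,S_0)-|S_0|^2.$$

Substituting $N=LB-S_0$ and expanding both sides gives

$$-y^\top S_0y\le\frac L2|\mu(y)-B|^2+\eta.$$

By Young's inequality, $|\mu(y)-B|^2\le L|\mu(y)-\mu(x)|^2+(L/\theta)|D|^2$. We also have $L^2\le1+3\theta\le4$ and $|D|^2\le\theta\eta/32$. Therefore

$$x^\top Sx-y^\top Sy\le\frac{1+3\theta}2\|Q(x)-Q(y)\|_2^2+\eta+\frac\eta{16}+\zeta+\|Sx\|_2.$$

The last four terms sum to less than $2\eta$. ∎

### B.3 Proof of Theorem 2

Replacing $(x,b,\gamma)$ by $(x/R,\,b/R^2,\,\gamma/R^2)$ reduces the claim to $R=1$. Let $x\in\mathcal B_1\setminus(\mathcal R_1\cup\mathcal R_3)$. Then $S=A(Q(x)-b)+\gamma I$ satisfies (5) with $\theta=\eta=\varepsilon$. By (4) and (6), every $y\in\mathcal B_1$ satisfies

$$f(x)-f(y)\le\frac{3\varepsilon}4\|Q(x)-Q(y)\|_2^2+\varepsilon.$$

Normalization gives $\|Q(x)-Q(y)\|_2^2\le\|xx^\top-yy^\top\|_F^2\le2$. Hence $x\in\mathcal R_2$. ∎

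## C Proofs of Results in Section 4

### C.1 Proof of Theorem 3

**Part 1: (p1) and (p2).** By rescaling, assume $R=1$. Put $e=Q(x)-Q(u)$ and

$$S=\frac{A(\Phi^\top(\Phi e-\xi))}{1+\delta}.$$

Then $\nabla F(x)=(1+\delta)Sx$. The set $\mathcal D$ is a cone, so it contains $\mathrm dQ_x(w)=\frac12(Q(x+w)-Q(x-w))$. By (7),

$$w^\top\nabla^2F(x)w=(1+\delta)w^\top Sw+\tfrac12\|\Phi\,\mathrm dQ_x(w)\|_2^2\le(1+\delta)H_S(w).$$

Thus (5) holds with $\eta=\varepsilon$. On the other hand,

$$x^\top Sx-u^\top Su=\frac{\|\Phi e\|_2^2-\xi^\top\Phi e}{1+\delta}\ge\Big(\frac12+3\theta\Big)\|e\|_2^2-\sigma\|e\|_2,$$

because $\frac{1-\delta}{1+\delta}=\frac12+\frac{4\theta}{1+\delta}$. Comparing with (6) at $y=u$ gives

$$\frac{3\theta}2\|e\|_2^2\le2\varepsilon+\sigma\|e\|_2\le2\varepsilon+\frac\theta2\|e\|_2^2+\frac{\sigma^2}{2\theta}.$$

This proves (p1). For (p2), choose a ball containing $x$ and $u$, and let $\varepsilon\to0$.

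**Part 2: (p3).** For $c>1$, define on $\mathbb R^2$

$$Q(x)=\big(x_1^2-x_2^2,\ 2x_1x_2,\ c(x_1^2+x_2^2)\big).$$

A rotation of $x$ rotates the first two coordinates of $Q(x)$ and fixes the third, so $Q$ is symmetric. Normalizing $Q$ only multiplies $F$ by a constant. Take $\Phi=\operatorname{diag}(\sqrt{1-\delta},\sqrt{1+\delta},1)$, which satisfies (7), and $u=(0,1)$. Then

$$4F(x)=(1-\delta)(x_1^2-x_2^2+1)^2+4(1+\delta)x_1^2x_2^2+c^2(x_1^2+x_2^2-1)^2.$$

On the axis $x_2=0$, this is a strictly convex quadratic in $x_1^2$, minimized at

$$x_1^2=t=\frac{c^2-1+\delta}{c^2+1-\delta}>0.$$

Since $F$ is even in $x_2$, the point $(\sqrt t,0)$ is stationary and its Hessian is diagonal, with positive first entry. The coefficient of $x_2^2$ in $4F(\sqrt t,x_2)$ is $4(1+\delta)t-4(1-\delta)(t+1)$. As $c\to\infty$, it tends to $4(3\delta-1)>0$. For large $c$, the point is therefore a strict local minimum, and $F(\sqrt t,0)>0=F(u)$. ∎

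### C.2 Proof of Corollary 2

Let $\mathcal T$ be the set of unit vectors in $\mathcal D$. Membership in the halfspace $\{g:g^\top(Q(x)-Q(y))>0\}$ is decided by one quadratic inequality in $2n$ parameters. Such a class has VC dimension $O(n)$ (Goldberg and Jerrum, 1995). A class of VC dimension $v$ has $L^2$ covering numbers at most $(2/t)^{O(v)}$ at scale $t\in(0,1)$, for every probability measure (Vershynin, 2018, Theorem 8.3.18).

Under the standard Gaussian measure, the squared $L^2$ distance between the indicators of halfspaces with unit normals $e,e'$ is $\angle(e,e')/\pi\ge\|e-e'\|_2/\pi$. Hence $\mathcal T\cup\{0\}$ has Euclidean covering numbers $(C_1/t)^{O(n)}$, and its entropy integral is $O(\sqrt n)$.

Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) now gives the following. If $X_0=0$ and $\|X_e-X_{e'}\|_{\psi_2}\le\kappa\|e-e'\|_2$, then $\sup_{\mathcal T}|X_e|\le C_2\kappa\sqrt n$ with probability at least $1-2e^{-n}$. We apply it twice.

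- For $X_e=\|\Phi e\|_2-\|e\|_2$, we have $\kappa=O(d^{-1/2})$ by Vershynin (2018, Theorem 9.1.3). This gives (7) with $\delta=1/6$ once $d\ge Cn$.
- For $X_e=\xi^\top\Phi e$, a weighted sum of independent sub-Gaussian variables, we have $\kappa=O(\|\xi\|_2d^{-1/2})$. This gives the bound on $\sigma$.

Theorem 3 completes the proof. ∎

## D Proof of Corollary 3

Put $R=\gamma^{-1/2}\ge1$. Since $f(0)\le1/4$, the set $\{f\le f(0)\}$ lies in $\mathcal B_R$ and contains a global minimizer. For $x\in\mathcal B_R$, formula (3) gives $\|\nabla^2f(x)\|_2\le5R^2$. For a unit vector $w$ and $0\le t\le R$, expanding the quartic gives

$$f(x+tw)\le f(x)+t\,\nabla f(x)^\top w+\frac{t^2}2w^\top\nabla^2f(x)w+2Rt^3.$$

Let $g=10^{-7}\varepsilon^7R^3$ and $h=10^{-2}\varepsilon^3R^2$.

- If $x\in\mathcal R_3$, step a distance $g/(9R^2)$ against the gradient. This lowers $f$ by at least $g^2/(18R^2)$.
- If $x\in\mathcal R_1$, step a distance $h/(8R)$ along a bottom eigenvector $w$ of the Hessian, with its sign chosen so that $\nabla f(x)^\top w\le0$. This lowers $f$ by at least $h^3/(256R^2)$.

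Each decrease is at least an absolute constant times $\varepsilon^{14}$, and $0\le f\le1/4$ along the iterates. After $O(\varepsilon^{-14})$ steps neither case applies. By Theorem 2, the iterate then lies in $\mathcal R_2$. ∎
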